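# Beyond Rounding Space: The Exact Limit of Second-Moment Quantization in Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit Adam optimizers differ in their codebooks and in the coordinate used to round the second moment. We determine how much these choices, or any other coordinate-wise encoding, can achieve. Suppose the bias-corrected second moment stays in $[0,R\epsilon^2]$ and is stored in $K$ states. We measure the mean squared relative error of the preconditioner, in the worst case over gradient sequences fixed in advance. For fixed $R$, as $\beta_2\to1$ and then $K\to\infty$, the minimax error is

$$\frac{1+o(1)}{4K}\,\log\frac{(1+\sqrt R)^2}{1+2\sqrt R}.$$

The lower bound allows step-dependent encodings and unlimited shared randomness. Ordinary state-space stochastic rounding attains it, using a zero-inclusive codebook that shrinks with the decay. A fixed codebook with a time-independent rule and fresh randomness is much worse, in every rounding coordinate. When $\log(1/\beta_2)\le K^{-2}$, its asymptotic constant is larger by a factor of at least $(2-o(1))\log R$ for large $R$. Finally, for every $\beta_2\in[1/2,1)$ and $12\le\log R\le K\le\sqrt R$, we determine the minimax error up to absolute constants.

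## 1 Introduction

Adam (Kingma & Ba, 2015) keeps a second-moment estimate for each parameter, and practical implementations compress it to eight or four bits (Dettmers et al., 2022; Li et al., 2023). Li et al. (2026) argue that this compression should be judged by the preconditioner it produces. Their method, ZIP-SR, rounds stochastically in preconditioner space on a fixed zero-inclusive format. Their analysis compares four rounding rules over one step and on a scalar quadratic. It does not determine how small the preconditioner error can be along a whole trajectory.

We answer this question for mean squared error, with the exact leading constant. The optimum is set by the placement of the levels and by how decay is applied. Once these are chosen correctly, no rounding coordinate, dither or other use of the same memory improves the leading term. If decay must instead be tracked on a fixed codebook, no rounding coordinate recovers the loss.

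Our contributions are the following.

- We find the minimax error over all $K$-state encodings as $\beta_2\to1$ and then $K\to\infty$. We give a scheme, **Lazy-SR**, that attains it uniformly over $\beta_2\in[1/2,1)$ (Proposition 1).
- For large $K$ and $\log(1/\beta_2)\le K^{-2}$, we show that stationary schemes, including fixed-codebook preconditioner-space rounding, lose a factor that grows without bound with the dynamic range (Proposition 2).
- For $12\le\log R\le K\le\sqrt R$, we give bounds that match up to absolute constants at every $\beta_2\in[1/2,1)$ (Proposition 3).

## 2 Preliminaries

### 2.1 Terminology and Notation

Consider one coordinate and write $\beta=\beta_2\in[1/2,1)$. Let $v_t$ be the bias-corrected second moment in units of $\epsilon^2$, where $\epsilon>0$ is Adam's stabilizer. Then

$$v_t=\gamma_tv_{t-1}+x_t,\qquad \gamma_t=\frac{\beta(1-\beta^{t-1})}{1-\beta^t},\qquad x_t=(1-\gamma_t)\frac{g_t^2}{\epsilon^2}.$$

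Here $\gamma_1=0$ and $\gamma_t\uparrow\beta$. Put $\Gamma_{s,t}=\gamma_{s+1}\cdots\gamma_t$, so that $v_t=\sum_{s\le t}\Gamma_{s,t}x_s$. A gradient sequence is *admissible* if $v_t\le R$ for all $t$. Up to the factor $1/\epsilon$, the preconditioner is $p(v_t)$, where $p(v)=1/(\sqrt v+1)$.

A *$K$-state tracker* keeps one of $K$ states between steps. At step $t$ it computes a new state and an output $P_t$ from the old state, $g_t$, $t$ and a random seed. The seed is free, may be reused across steps, and is independent of the gradients. The tracker's *error* is

$$\sup_{\text{admissible }(g_s)}\ \sup_t\ \mathbb E\left(\frac{P_t}{p(v_t)}-1\right)^2.$$

With an exact, nonzero first moment, this is also the mean squared relative error of the adaptive update. We write $\mathcal E(K,R,\beta)$ for the infimum over trackers.

The model includes every codebook, rounding coordinate and replayed dither. It includes error feedback if the residual is counted in $K$. It permits block scales that do not depend on the tracked coordinate.

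The loss from outputting $p(y)$ when the second moment is $v$ is

$$\mathcal L(y,v)=\frac{(y-v)^2}{M(y,v)},\qquad M(y,v)=(\sqrt y+\sqrt v)^2(\sqrt y+1)^2,$$

with $0/0=0$. We set $W(v)=M(v,v)=4v(\sqrt v+1)^2$. As in Li et al. (2026), State-SR and Update-SR choose between adjacent levels so as to preserve the mean of $v$ and of $p(v)$, respectively.

### 2.2 Related Work

**Quantized optimizer states.** Xu et al. (2025) and Topollai & Choromanska (2026) study how small increments are lost in quantized moving averages. Zhan et al. (2026) calculate how injected bias and variance accumulate, and propose replayed subtractive dithering. Tang et al. (2025) prove convergence under floating-point quantization. These works analyze given quantizers or error models, whereas our lower bounds range over encodings.

**Approximate counting.** Stochastic rounding of a growing sum goes back to Morris (1978), and Golovin et al. (2013) used it for per-coordinate learning rates. Tsidon et al. (2012) optimize the levels of counters that step randomly to the next level. Nelson & Yu (2022) and Wang (2024) bound the space of general counters, with unspecified constants multiplying the accuracy term. Such constants on the number of bits leave even the exponent of $K$ in the error undetermined. Absorbing decay into a common scale is the forward-decay idea of Cormode et al. (2009).

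**Finite-memory estimation.** Leighton & Rivest (1986) prove that time-invariant $K$-state machines estimate a coin's bias with minimax squared error $\Theta(1/K)$. Time-varying machines can be much stronger (Cover, 1969). The closest precursor of our lower bound is the theorem of Aldous & Shepp (1987): the absorption time of a continuous-time chain with $K$ transient states has squared coefficient of variation at least $1/K$. We borrow their use of squared jumps and Cauchy–Schwarz, but we need a bound on estimates read from the current state.

## 3 Limits of Second-Moment Quantization

### 3.1 Lazy-SR and the exact minimax error

A heuristic calculation identifies the constant. Adding a small amount $dv$ in a cell of width $\tau$ under State-SR adds variance about $\tau\,dv$. A loss of $D$ at $v$ corresponds to variance $DW(v)$, which suggests widths $\tau=DW'(v)$. Covering $[0,R]$ then takes $A(R)/D$ levels, where

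$$A(R):=\int_0^R\frac{dv}{W'(v)}=\int_0^R\frac{dv}{4(\sqrt v+1)(2\sqrt v+1)}=\frac14\log\frac{(1+\sqrt R)^2}{1+2\sqrt R}.$$

Lazy-SR uses this spacing, refines it near zero, and avoids almost all rounding caused by decay. Given $D\in(0,1)$ and $\theta\in(0,1/2)$, define

$$\psi(y)=\min\{W'(y),\,D+\sqrt y/\theta\},\qquad c_0=0,\qquad c_{j+1}=c_j+D\psi(c_j).$$

Stop at the first $c_J\ge R/(1-\theta)$ and let $\mathcal C=\{c_0,\dots,c_J\}$. Starting from $s_0=1$ and $y_0=0$, step $t$ proceeds as follows.

1. If $\gamma_ts_{t-1}\ge1-\theta$, set $s_t=\gamma_ts_{t-1}$. Otherwise *refresh* by setting $s_t=1$.
2. Form $\tilde y_t=\gamma_ty_{t-1}+x_t$.
3. Round $\min\{\tilde y_t,s_tc_J\}$ to $y_t\in s_t\mathcal C$ by State-SR, and output $p(y_t)$.

The scale $s_t$ does not depend on the gradients, so only the index of $y_t$ is stored. All proofs are in Appendix A.

**Proposition 1 (Exact minimax error).** *Fix $R>0$.*

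*(a) (Every tracker)*
$$\liminf_{K\to\infty}\ \liminf_{\beta\uparrow1}\ K\,\mathcal E(K,R,\beta)\ge A(R).$$

*(b) (Lazy-SR) With suitable parameters, Lazy-SR uses at most $K$ states and has error at most $(A(R)+o(1))/K$ as $K\to\infty$, uniformly over $\beta\in[1/2,1)$.*

*In particular, $K\sup_\beta\mathcal E(K,R,\beta)\to A(R)$.*

The difficulty in part (a) is that a tracker knows $t$, so it can follow any predictable trend without using memory. We place equal increments at random times chosen so that every tracker behaves like a mixture of time-homogeneous Markov chains. We then prove a sharp bound on how well the state of such a chain can estimate the number of steps it has taken.

### 3.2 The cost of a fixed codebook

Call a tracker *stationary* if it uses independent randomness at each step and if, on a zero gradient, its transition matrix and its mean output from each state converge as $t\to\infty$. State-SR and Update-SR on a fixed decoded codebook are stationary. Define

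$$B(R):=\max_{u\ge0}\left(\frac{u}{1+e^u/\sqrt R}\right)^2.$$

**Proposition 2 (Stationary trackers).** *Fix $R>0$. As $K\to\infty$, every stationary $K$-state tracker with $\log(1/\beta)\le K^{-2}$ has error at least $(B(R)-o(1))/K$. Sequences with a single nonzero gradient suffice to force this error.*

As $R\to\infty$, we have $A(R)\sim\frac18\log R$ and $B(R)\sim\frac14\log^2R$, so their ratio is asymptotic to $2\log R$. At $R=10^6$, the constants are $A\approx1.55$ and $B\approx19.5$, an asymptotic gap of more than 3.6 bits per coordinate. The gap arises because a stationary tracker must use its own states to time the decay.

**Block scaling.** Absmax scaling does not remove the obstruction. Take a normalized format whose largest level is $1$, and give another coordinate in the block a constant gradient with $v_t=R$. The decaying coordinate never exceeds it, so the decoded codebook is fixed in bias-corrected units. Proposition 2 therefore applies to the ZIP-SR rule with any such $K$-level format.

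### 3.3 Every decay rate

The proof of Proposition 1(a) needs $\beta$ extremely close to one. A different argument covers the values used in training, at the cost of the exact constant.

**Proposition 3 (Nonasymptotic error).** *Let $L=\log R$, $12\le L\le K\le\sqrt R$ and $\beta\in[1/2,1)$. With absolute implied constants,*

$$\mathcal E(K,R,\beta)=\Theta\!\left(\min\left\{\frac LK,\ \frac{L^3}{(1-\beta)K^2}\right\}\right).$$

Thus, in this range, the squared error with $b$ bits scales as $2^{-b}$ until $2^b$ reaches order $L^2/(1-\beta)$. The usual $4^{-b}$ scaling of quantization begins only after that point.

## 4 Conclusion

In the long-memory, high-resolution limit, stochastic rounding is an optimal way to store Adam's second moment, including the leading constant. It attains this limit with levels evenly spaced in $A(v)$, refined near zero, and with decay absorbed into the scale. For a wide dynamic range, changing the rounding coordinate on a fixed codebook cannot reach it.

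**Limitations and future work.** Our results concern worst-case preconditioner error on gradient sequences fixed in advance. They do not predict validation loss. Propositions 1 and 2 give no numerical guarantee at $K=16$, and the constants in Proposition 3 are not optimized. Codes that pool memory across coordinates, and scales that depend on the tracked coordinate, are outside the model. We do not determine the exact constant at fixed $\beta$.

## A Omitted Proofs in Section 3

A *$K$-state clock* is a random pair consisting of a time-homogeneous Markov chain on at most $K$ states, with its initial law, and a real-valued readout of those states. Given the pair, $X_0,X_1,\dots$ denotes a run of the chain.

### A.1 Removing the Step Counter

**Lemma 4.** *For all integers $K,n\ge2$ and all $a>0$, there are an integer $N$ and random times $1\le t_1<\dots<t_n\le N$ with the following property. Take any machine given by an initial state in $[K]$, maps $F_t^0,F_t^1:[K]\to[K]$ for $t\le N$, and a final readout. Let $O_k$ be its output when it applies $F_t^1$ at $t_1,\dots,t_k$ and $F_t^0$ at all other times. Then there is a $K$-state clock, whose readout $f$ takes values among the machine's outputs, such that $O_k$ and $f(X_k)$ are within total variation distance $a$ for all $0\le k\le n$.*

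**Proof.** Let $d,d'$ be large integers, $m=2n^d+1$ and $N=m^{d'}$.

*Making idle time harmless.* Split $\{1,\dots,N\}$ recursively into $m$ equal intervals. Choose a uniform non-leaf depth and a uniform interval $I$ at that depth, with children $I_0,\dots,I_{m-1}$.

The *rank* of an interval is the size of the image of the composition of the maps $F_t^0$ over it. Passing to a subinterval cannot decrease the rank. The rank therefore changes fewer than $K$ times on any root-to-leaf path. Hence, except with probability at most $mK/d'$, all children of $I$ have the same rank $r$ as $I$. Assume this holds; on the exceptional event, use any clock.

Let $S_i$ be the image of the composition over $I_0\cup\dots\cup I_i$. It has size $r$, so it equals the image of the composition over $I_i$ alone. That composition maps $S_{i-1}$ bijectively onto $S_i$. Use these bijections to identify every $S_i$ with $S_0$.

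For $1\le j\le n^d$, let *slot $j$* be the first time in $I_{2j-1}$. Applying $F^1$ at this slot and $F^0$ on the rest of $I_{2j-1}\cup I_{2j}$ maps $S_{2j-2}$ into $S_{2j}$. This defines a map $\varphi_j:S_0\to S_0$. An unused slot acts as the identity. Using slots $j_1<\dots<j_k$ therefore gives the output

$$f(\varphi_{j_k}\circ\dots\circ\varphi_{j_1}(X_0)),$$

where $f$ and $X_0\in S_0$ depend only on the machine and $I$.

*Making the slots alike.* We use a random-scale argument, as in Drucker (2013). Split the slots recursively into $n$ equal intervals. For an interval $J$, let $\mu_J$ be the law of $\varphi_j$ for uniform $j\in J$. This is a probability vector with at most $K^K$ entries.

Along a random root-to-leaf path, these vectors form a martingale of Euclidean norm at most one. Choose $J$ uniformly at a uniform non-leaf depth, and let $J'$ be a uniform child. Orthogonality of martingale increments gives $\mathbb E\|\mu_{J'}-\mu_J\|_2^2\le1/d$.

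Choose one uniform slot independently from each child of $J$, and let $t_1<\dots<t_n$ be their times. This choice does not depend on the machine. On average over $J$, the resulting maps are within total variation distance $n\sqrt{K^K/d}$ of $n$ independent draws from $\mu_J$. Such draws drive a homogeneous chain on $S_0$. Taking $d$ and then $d'$ large completes the proof. ∎

### A.2 A Sharp Bound for Clocks

**Lemma 5.** *Fix $\ell>0$. Let $M\ge0$ be continuous on $[0,\ell]^2$ and positive off the diagonal, with $w(z)=M(z,z)$ of class $C^1$. For each $K$, let $0<\delta\le K^{-2}$, $n=\lfloor\ell/\delta\rfloor$ and $z_k=k\delta$. Take a $K$-state clock with readout $f_0$ in $[0,\ell]$, and put*

$$D_K=\max_{0\le k\le n}\mathbb E\,\frac{(z_k-f_0(X_k))^2}{M(f_0(X_k),z_k)}.$$

*Let $q\in C^2[0,\ell]$ be positive and nonincreasing, with $Q:=q(0)^2w(0)+\int_0^\ell q^2w'>0$. Then*

$$\liminf_{K\to\infty}KD_K\ge\frac1Q\Big(\int_0^\ell q\Big)^2.$$

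**Proof.** We may pass to a subsequence attaining the lower limit and assume $D_K=O(1/K)$. Then $e_k^0:=z_k-f_0(X_k)$ satisfies $\mathbb E(e_k^0)^2=O(1/K)$ uniformly in $k$. Set

$$\eta=K^{-1/8},\quad\lambda=2\log K,\quad\Omega(z)=q(z)^2e^{-\lambda(z/\ell)^\lambda},\quad\kappa=-\Omega'/\Omega\ge0,\quad\Omega_k=\Omega(z_k).$$

We have $\kappa=O(\lambda^2)$, $\kappa'=O(\lambda^3)$, $\Omega''=O(\lambda^4)$ and $\Omega_{n-1}=O(K^{-2})$. Also, $\Omega\to q^2$ uniformly on compact subsets of $[0,\ell)$.

Let $\rho$ be the loss of Huber (1964): $\rho(e)=e^2$ for $|e|\le\eta$, and $\rho(e)=2\eta|e|-\eta^2$ otherwise. It is convex and $C^1$, and $\rho(e)\le\min\{e^2,2\eta|e|\}$.

*Step 1: a readout with no cross term.* Condition on the chain and its readout. For each state $i$, let $f(i)\in[0,\ell]$ minimize $\sum_{k<n}\Omega_k\mathbb P(X_k=i)\rho(z_k-y)$ over $y\in\mathbb R$. Then

$$\sum_{k<n}\Omega_k\,\mathbb P(X_k=i)\,\rho'(z_k-f(i))=0.\tag{1}$$

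Put $e_k=z_k-f(X_k)$, $\xi_k=e_{k+1}-e_k$ and

$$b_k=\rho(e_{k+1})-\rho(e_k)-\rho'(e_k)\xi_k\ge0,\qquad \Sigma=\sum_{k<n}\Omega_kb_k.$$

By homogeneity, $\mathbb E[\xi_k\mid X_k=i]$ does not depend on $k$. So (1) gives $\sum_{k<n}\Omega_k\mathbb E[\rho'(e_k)\xi_k]=0$.

Now remove the conditioning, and write $\langle F\rangle=\delta\sum_{k<n}\Omega_k\mathbb EF_k$. Sum by parts, using $\Omega_{k-1}-\Omega_k=\delta\kappa(z_k)\Omega_k+O(\lambda^4\delta^2)$. The boundary term at $0$ is nonpositive and the one at $n$ is $O(K^{-2})$, so

$$\mathbb E\Sigma\le\langle\kappa(z)\rho(e)\rangle+o(1/K).\tag{2}$$

*Step 2: comparison with the original readout.* Since $f$ is optimal separately at each state,

$$\langle\rho(e)\rangle\le\langle\rho(e^0)\rangle=O(1/K),\qquad\langle\kappa(f_0(X))\rho(e)\rangle\le\langle\kappa(f_0(X))\rho(e^0)\rangle.$$

Let $\bar e$ be either $e$ or $e^0$. Splitting according to whether $|e_k^0|\le\sqrt\eta$ gives

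$$|\kappa(z_k)-\kappa(f_0(X_k))|\,\rho(\bar e_k)\le O(\lambda^3)\sqrt\eta\,\big(\rho(\bar e_k)+2\ell(e_k^0)^2\big).$$

The right side has average $o(1/K)$. We may therefore replace $e$ by $e^0$ in (2).

If $|e_k^0|\le\sqrt\eta$, then $M(f_0(X_k),z_k)\le w(z_k)+o(1)$. Otherwise, $\rho(e_k^0)\le2\sqrt\eta\,(e_k^0)^2$. Hence $\mathbb E\rho(e_k^0)\le(w(z_k)+o(1))D_K$ uniformly in $k$. Integration by parts gives $\int_0^\ell\kappa\Omega w\to Q$, and the Riemann-sum error is $O(\lambda^4\delta)$. Since also $\langle\kappa(z)\rangle=O(1)$,

$$\mathbb E\Sigma\le QD_K+o(1/K).\tag{3}$$

*Step 3: almost every level is crossed while the error is small.* Fix $\ell'<\ell$ and put $s=K^{-1/4}$. The weight $\Omega$ is bounded below on $[0,\ell']$, and $\langle\rho(e)\rangle=O(1/K)$. By Markov's inequality, with probability $1-O(K^{-1/4})$,

$$\#\{k:z_k\le\ell',\ |e_k|>s\}\le s/\delta.\tag{4}$$

Fix a path satisfying (4), and write $y_k=f(X_k)$. Call step $k$ *tame* if $z_k\le\ell'$ and $|e_k|\le\eta/2$. Call a point of $[0,\ell'-\eta]$ a *wall* if it does not lie in the closed segment from $y_k$ to $y_{k+1}$ for any tame $k$.

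We claim that, for large $K$, no two walls $a<a'$ satisfy $4s<a'-a\le\eta/4$. Suppose they do. The interval $(a+s,a'-s)$ contains more than $s/\delta$ grid points. By (4), one of them, $z_k$, has $y_k\in(a,a')$.

If $j\ge k$, $z_j\le a+\eta/2$ and $y_j\in(a,a')$, then step $j$ is tame, so $y_{j+1}\in(a,a')$. By induction, $e_j>s$ at every grid point of $(a'+s,a+\eta/2)$. This interval is longer than $2s$, which contradicts (4).

The walls in any interval of length $\eta/4$ thus have diameter at most $4s$. Their total measure is $O(s/\eta)=o(1)$.

*Step 4: the cost of the crossings.* If some tame step has $|\xi_k|>\eta/2$, convexity gives $b_k\ge\eta^2/4$. In that case $K\Sigma$ is at least a constant times $K^{3/4}$.

Otherwise, $b_k=\xi_k^2$ for every tame step. Consider the gaps between consecutive values of $f$. Let $G_1,\dots,G_m$, with $m<K$, be those crossed by a tame step, and assign one such step $k(j)$ to each. By Step 3, these gaps cover $[0,\ell']$ up to measure $o(1)$.

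Every point of $G_j$ is within $2\eta$ of $z_{k(j)}$, so $\sqrt{\Omega_{k(j)}}\ge q(y)-o(1)$ for all $y\in G_j$. Since $|\xi_k|\ge|y_{k+1}-y_k|-\delta$, we also have $\xi_k^2\ge\sum_{j:k(j)=k}(|G_j|-\delta)_+^2$. Cauchy–Schwarz and $K\delta\to0$ now give

$$\Sigma\ge\frac1K\Big(\sum_j\sqrt{\Omega_{k(j)}}\,(|G_j|-\delta)_+\Big)^2\ge\frac1K\Big(\int_0^{\ell'}q-o(1)\Big)^2.$$

These estimates are uniform over paths satisfying (4). Take expectations, compare with (3), and let $\ell'\uparrow\ell$. ∎

### A.3 The Asymptotic Lower Bounds

**Proof of Proposition 1(a).** Fix $\ell<R$. Apply Lemma 4 with $n=\lceil\ell K^2\rceil$ and $a=K^{-2}$, and put $\delta=\ell/n$. Suppose $\beta^{N+1}>\ell/R$. Choose $t_0$ large enough that $\Gamma_{t_0,T}\ge\ell/R$, where $T=t_0+N+1$.

For $0\le k\le n$, feed $x_t=\delta/\Gamma_{t,T}$ at the times $t_0+t_1,\dots,t_0+t_k$, and zero at all other times. This sequence is admissible and has $v_T=k\delta$. Clip $P_T$ to $[p(\ell),p(0)]$ and write it as $p(y)$. Clipping cannot increase the loss, and it bounds the loss by a constant depending only on $\ell$.

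For each seed, the tracker is a machine as in Lemma 4 with output $y$. A mixture of clocks is a clock. Averaging over the seed therefore gives a clock whose $D_K$ is at most the tracker's error plus $O(K^{-2})$.

Apply Lemma 5 with $w=W$ and $q(z)=1/W'(z+\alpha)$, where $\alpha>0$. Since $W(0)=0$ and $qW'\le1$, we have $Q\le\int_0^\ell q$. The lower bound is thus at least $\int_0^\ell q$. Let $\alpha\downarrow0$ and $\ell\uparrow R$. ∎

**Proof of Proposition 2.** Fix $R'<R$ and $\ell=2u>0$, and put $\delta=\log(1/\beta)$. Feed the single nonzero input $x_{t_0}=R'/\beta$, which is admissible for large $K$. Let $X_k$ be the state after step $t_0+k$. As $t_0\to\infty$, the target at the following step tends to $\pi(k\delta)$, where $\pi(z)=p(R'e^{-z})$.

By Jensen's inequality, replacing the output by its conditional mean given $X_k$ cannot increase the expected loss. Let $t_0\to\infty$ along a subsequence on which the law of $X_0$ converges. Stationarity gives a homogeneous chain with a fixed output at each state. Clip that output to $\pi([0,\ell])$ and write it as $\pi(y)$.

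The loss $(\pi(y)/\pi(z)-1)^2$ has the form required by Lemma 5, with

$$w(z)=\big(\pi(z)/\pi'(z)\big)^2=4\big(1+e^{z/2}/\sqrt{R'}\big)^2.$$

Taking $q=1$ gives the lower bound $\ell^2/w(\ell)=u^2/(1+e^u/\sqrt{R'})^2$. Let $R'\uparrow R$ and maximize over $u$. ∎

### A.4 The Error of Lazy-SR

**Proof of Proposition 1(b).** Fix $\theta$. Constants $C$ depend only on $R$ and $\theta$. The function $\psi$ is positive, increasing and concave. Put $U(v)=\int_0^v\psi\le W(v)$. For $\gamma\in[0,1]$, concavity gives $\psi(\gamma y)\ge\gamma\psi(y)$ and $U(\gamma v)\ge\gamma^2U(v)$. In particular, a cell of $s_t\mathcal C$ with left endpoint $a$ has width at most $D\psi(a)$.

*Second moment.* The top level is at least $R$. Clipping therefore increases neither the working value nor its distance from $v_t$, and $\mathbb Ey_t\le\mathbb E\tilde y_t\le v_t$. Let $\nu_t$ be the conditional variance of the rounding at step $t$, and let $V_t=\mathbb E(y_t-v_t)^2$. Then $V_t\le\gamma_t^2V_{t-1}+\mathbb E\nu_t$.

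Without a refresh, $\gamma_ty_{t-1}$ is itself a level. If $\tilde y_t$ lies in a cell with left endpoint $a$, then $a\ge\gamma_ty_{t-1}$ and

$$\nu_t\le D\psi(a)(\tilde y_t-a)\le D\,[U(\gamma_ty_{t-1}+x_t)-U(\gamma_ty_{t-1})].$$

If $\tilde y_t$ is clipped, then $\nu_t=0$. The last expression is concave and increasing in $y_{t-1}$, so

$$\mathbb E\nu_t\le D[U(v_t)-\gamma_t^2U(v_{t-1})].$$

This bracket is nonnegative at every step. At a refresh, we use instead

$$\mathbb E\nu_t\le\tfrac14D^2\,\mathbb E\psi(\tilde y_t)^2\le D^4+D^2v_t/\theta^2.$$

The decay factor between consecutive refreshes is below $1-\theta$. Hence the sum of $\Gamma_{s,t}$ over refresh times $s\le t$ is at most $1/\theta$. Telescoping and using $\Gamma_{s,t}v_s\le v_t$, we obtain

$$V_t\le DU(v_t)+C(D^4+D^2v_t).\tag{5}$$

*Third moment.* A rounding error $\xi$ is centered and satisfies $|\xi|\le CD$. Given the error $e$ before rounding, Taylor's theorem gives $\mathbb E|e+\xi|^3\le|e|^3+3(|e|+CD)\nu_t$. We always have $\nu_t\le C(Dx_t+D^2\mathbf 1_{\rm refresh})$, and (5) gives $\mathbb E|e|\le C\sqrt D$. Summing with the weights $\Gamma_{s,t}$ yields

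$$\mathbb E|y_t-v_t|^3\le CD^{3/2}.\tag{6}$$

*Preconditioner error.* Write $y=y_t$ and $v=v_t$, and consider three cases.

- If $v\le D^2$, then $\mathcal L\le y+v$, so $\mathbb E\mathcal L\le2D^2$.
- If $D^2<v\le\theta^2$, then $M\ge v$ and $U(v)\le(1+D)v$. By (5), $\mathbb E\mathcal L\le D+CD^2$.
- If $v>\theta^2$, use $M\ge v$ and $M(y,v)/W(v)\ge\min\{1,y/v\}^2$. They give $\mathcal L\le(y-v)^2/W(v)+2|y-v|^3/v^2$. By (5) and (6), $\mathbb E\mathcal L\le D+CD^{3/2}$.

*Number of levels.* For each $j$,

$$\int_{c_j}^{c_{j+1}}\frac{dy}{D\psi(y)}\ge\frac{\psi(c_j)}{\psi(c_{j+1})}\ge1-\log\frac{\psi(c_{j+1})}{\psi(c_j)}.$$

Sum over $j$ and use $1/\psi(y)\le1/W'(y)+\theta/\sqrt y$. As $D\to0$, this gives

$$DJ\le A_\theta+o(1),\qquad A_\theta:=A\Big(\frac R{1-\theta}\Big)+2\theta\sqrt{\frac R{1-\theta}}.$$

The choice $D=(A_\theta+\theta)/K$ therefore uses at most $K$ levels for large $K$. Its error is at most $(A_\theta+\theta+o(1))/K$. Letting $\theta$ tend to zero sufficiently slowly with $K$ proves the claim. ∎

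### A.5 Bounds at Every Decay Rate

The next proof adapts the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate (Caffarelli & Cabré, 1995).

**Lemma 6.** *Let $n\sigma\le1/8$. Let $S_0$ be uniform on $[2,3]$ and $S_k=S_{k-1}+\xi_k$, with independent fair increments $\xi_k=\pm\sigma$. Let $Z_0$ be a function of $S_0$, and let $Z_k$ be a function of $(Z_{k-1},\xi_k)$. Suppose $Z_k$ lies in a set of $K_k$ values except with probability $\alpha_k$. Then*

$$V:=\mathbb E\big(S_n-\mathbb E[S_n\mid Z_n]\big)^2\ge\frac{\sigma^2}8\sum_{k<n}\Big(\frac14-6\sigma K_k-12\alpha_k\Big).$$

**Proof.** Put $Y_k=\mathbb E[S_k\mid Z_k]$ and $u_k(x)=\mathbb E|S_k-x|-\mathbb E|Y_k-x|$. This function is nonnegative and compactly supported, and $\int u_k=\mathbb E(S_k-Y_k)^2$. Define

$$\Pi u(x)=\tfrac12[u(x+\sigma)+u(x-\sigma)],\qquad\mathcal Mu(y)=\min_x\{u(x)+\tfrac12(x-y)^2\}.$$

Since $Y_{k+1}=\mathbb E[Y_k+\xi_{k+1}\mid Z_{k+1}]$, Jensen's inequality gives $u_{k+1}\ge\Pi u_k$. In particular, $\int u_k\le V$ for all $k\le n$. Shifting $x$ and $y$ together shows that $\mathcal M\Pi u_k\ge\Pi\mathcal Mu_k$ everywhere. We now show that this inequality has a definite gap on a large set.

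Fix $k<n$. For $x\in[17/8,23/8]$, the density of $S_k$ equals one on $[x-\sigma,x+\sigma]$. Hence

$$\Pi u_k(x)-u_k(x)=\sigma^2-\mathbb E(\sigma-|Y_k-x|)_+.$$

Let $F$ be the set of $x\in\mathbb R$ where the last expectation exceeds $\sigma^2/4$. Outside $K_k$ intervals of length $2\sigma$, that expectation has integral at most $\alpha_k\sigma^2$. Thus $|F|\le2\sigma K_k+4\alpha_k$.

Take $y\in[19/8,21/8]$ with $u_{k+1}(y)\le1/32$. This condition excludes a set of measure at most $32V$. A minimizer $x$ in $\mathcal M\Pi u_k(y)$ satisfies $|x-y|\le1/4$. If $x\notin F$, then

$$\mathcal M\Pi u_k(y)\ge u_k(x)+\tfrac12(x-y)^2+\tfrac34\sigma^2\ge\Pi\mathcal Mu_k(y)+\tfrac14\sigma^2.$$

It remains to bound the set of $y$ with a minimizer in $F$. Put $G(x)=\Pi u_k(x)+x^2/2$. The density of $S_{k+1}$ is at most one, so $G(x)-3x^2/2$ is concave. At a minimizer $x$ for $y$, a line of slope $y$ supports $G$ from below. Hence $G$ is differentiable there and $G'(x)=y$. Any two such pairs satisfy

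$$0\le(y-y')(x-x')\le3(x-x')^2.$$

So $y$ is a $3$-Lipschitz function of $x$ on the set of minimizers, and the set in question has measure at most $3|F|$. Integrating,

$$\int\mathcal Mu_{k+1}-\int\mathcal Mu_k\ge\frac{\sigma^2}4\Big(\frac14-32V-6\sigma K_k-12\alpha_k\Big).$$

Sum over $k$, and use $0\le\mathcal Mu_k\le u_k$ and $8n\sigma^2\le1$. ∎

**Proof of Proposition 3.** Put $h=L/K\le1$ and $H=L/\log(1/\beta)\ge17$. Since $\log(1/\beta)=\Theta(1-\beta)$, the claimed order is $\min\{h,Hh^2\}$.

*Lower bound.* Let a tracker have error $D$. Set

$$m=\lfloor L/6\rfloor,\qquad\sigma=\frac m{48K},\qquad n=\min\{\lfloor H/8\rfloor,\lfloor1/(8\sigma)\rfloor\}.$$

Choose $t_0$ with $\gamma_t\ge\beta^2$ for all $t>t_0$, and put $T=t_0+n+1$. Since $n+1\le H/4$, we have $\Gamma_{t_0,T}\ge R^{-1/2}$.

Draw $J$ uniformly from $\{0,\dots,m-1\}$, independently of the walk in Lemma 6. Feed

$$x_{t_0}=\frac{16^J(S_0-n\sigma)}{\Gamma_{t_0,T}},\qquad x_{t_0+k}=\frac{16^J(\sigma+\xi_k)}{\Gamma_{t_0+k,T}}\quad(1\le k\le n),$$

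and zero at all other times. Then $v_T=16^JS_n$. We also consider the truncated sequences in which all inputs after step $t_0+k$ are zero. Each of these sequences has $v_T\in16^J[1,4]\subset[1,\sqrt R]$, so each is admissible.

Clip the final output and write it as $p(y)$ with $y\in[1,\sqrt R]$. The loss is at least $\frac14(\sqrt{v_T/y}-1)^2$. This has two consequences.

- On the full sequence, clipping $y/16^J$ to $[1,4]$ estimates $S_n$ with mean squared error at most $256D$.
- On each truncated sequence, the integer $j$ with $y\in16^j[\frac12,8)$ equals $J$ except with probability $50D$.

Let $Z_k$ be the state after step $t_0+k$. Given the seed, the integer decoded from the $k$-th truncated sequence is a function of $Z_k$. It therefore partitions the $K$ states.

Apply Lemma 6 conditionally on the seed and $J$, using the states decoded as $J$ for the set of $K_k$ values. Then $\mathbb EK_k\le K/m$ and $\mathbb E\alpha_k\le50D$, so

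$$256D\ge\frac{n\sigma^2}8\Big(\frac18-600D\Big).$$

Hence $D\ge\min\{1/9600,\,2^{-15}n\sigma^2\}$. Since $\sigma=\Theta(h)$, this is at least a constant times $\min\{h,Hh^2\}$.

*Upper bound.* Put $v_t'=v_t+K^{-2}$. It obeys the same recursion with inputs $x_t'=x_t+(1-\gamma_t)K^{-2}$. Its range has logarithmic length $L'=\log(1+RK^2)\le3L$. Let $r=e^{L'/(K-2)}$, so that $r-1=O(h)$.

At step $t$, use $K$ consecutive points of the grid $\Gamma_{1,t}r^{\mathbb Z}$ whose span contains $[K^{-2},R+K^{-2}]$. Clip $\tilde y_t=\gamma_ty_{t-1}+x_t'$ to that span. Round it to an adjacent level $y_t$ so as to preserve the mean reciprocal, and output $p(y_t)$.

Consider $\Psi(y,v')=(y-v')^2/y=y-2v'+v'^2/y$. Decay multiplies $\Psi$ by $\gamma_t$. Adding $x_t'$ to both arguments cannot increase it, and neither can clipping. Rounding in a cell $[a,b]$ increases its mean by

$$\frac{(\tilde y_t-a)(b-\tilde y_t)}{\tilde y_t}\le(r-1)\min\{x_t',\,(r-1)\tilde y_t\},$$

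because $\gamma_ty_{t-1}$ is zero or a grid point.

The first term of the minimum gives $\mathbb E\Psi\le(r-1)v_t'$, both before and after rounding. Hence $\mathbb E\tilde y_t\le(r+1)v_t'$. The second term then gives

$$\mathbb E\Psi(y_t,v_t')\le O(h^2)\sum_{s\le t}\Gamma_{s,t}v_s'\le O(h^2)\,v_t'\sum_{j\ge0}\min\{1,\beta^je^{L'}\}=O(Hh^2)\,v_t'.$$

Finally, $\mathcal L(y_t,v_t)\le2K^{-2}+2\Psi(y_t,v_t')/v_t'$. The error is therefore $O(\min\{h,Hh^2\})$. ∎
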